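\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{Theo}{Theorem}
\newtheorem{Prop}{Property}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\e}{\mathbf{e}}

\begin{document}

\title{A Short Proof of Equilibrium Uniqueness for a Homogeneous
Car-Sharing Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a car-sharing system with reservation, a parking space is either free,
reserved or occupied by a car. Fricker and Bourdais showed that the
mean-field limit of a homogeneous system of this kind, with stations of
finite capacity $K$ and $s\in(0,K)$ cars per station, has exactly one
equilibrium point. Their proof rests on combinatorial inequalities and an
induction on $K$. We give a short proof that needs neither. Exchanging cars
and free spaces shows that the first fixed point equation defines a
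decreasing involution. Along its graph, a comparison of consecutive
probabilities shows that the fleet size increases. The argument also gives a
unique equilibrium for the homogeneous model with double reservation, for
$s\in(0,K)$ and any mean reservation time.
\end{abstract}

\section{Introduction}

\subsection{Context}
Station-based car-sharing services let a driver book a parking space at her
destination. She is then sure to be able to park, but the space is lost to
other users during her trip. The effect on a large system can be studied
through a mean-field limit, which is an ODE for the distribution of the state
of one station. Quantities such as the proportion of empty or full stations
are computed at an equilibrium point of this ODE. One therefore needs to know
that each fleet size determines one and only one such point.

\subsection{Related works}
For homogeneous bike-sharing systems, which have no reservation, Fricker and
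Gast~\cite{FG} reduce the question to one monotone equation in one unknown.
With reservation of parking spaces there are two unknowns, and the answer is
the main result of Fricker and Bourdais~\cite[Theorems~1 and~2]{FB}. They
obtain existence from Brouwer's theorem. For uniqueness, they first show that
one unknown is an increasing function of the other, by bounding a double sum.
They then show that the fleet size increases in both unknowns, by comparing
coefficients of polynomials and by induction on the capacity.

The model is also presented in~\cite{BFM20}. In~\cite{BFM22}, uniqueness is
extended to double reservation, where the car is booked too, provided that
the mean reservation time is small enough. That proof uses global inversion
and a monotonicity property, both based on combinatorial calculations, and
its authors expect the smallness assumption to be unnecessary. Fayolle and
Fricker~\cite{FF} analyze stations of infinite capacity, for which the
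equilibrium is given by a quadratic equation, and sketch the case of finite
capacity.

The tools used below are classical: product forms for closed networks and the
exchange of customers and holes~\cite{GN,Kelly}, and the likelihood ratio
order~\cite[Section~1.C]{SS}. The symmetry of the present model was already
noticed in~\cite[Property~4]{FB}. There it is derived after uniqueness, in
order to study performance. Our contribution is to establish it first, and to
work in coordinates in which it replaces the estimates.

\subsection{Outline of the paper}
We prove both theorems of~\cite{FB}, for every finite capacity $K\ge1$, all
positive rates and every fleet size $s\in(0,K)$. Starting from the ODE, the
proof uses only elementary calculus and the fact that a finite irreducible
Markov chain has a unique invariant distribution.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:steady} derives
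the fixed point equations and solves them. Section~\ref{sec:double} treats
double reservation, without the smallness assumption
of~\cite{FB,BFM22}. Section~\ref{sec:conclusion} concludes.

\section{Stochastic Model}
\label{sec:model}

\subsection{Main Notations}
\noindent
\begin{tabular}{lp{6.5cm}}
$K$ & Capacity of a station, $1\le K<\infty$.\\
$s$ & Fleet size, in cars per station.\\
$\lambda$ & Rate of requests at a station, $\lambda>0$.\\
$\mu$ & Rate at which a trip ends, $\mu>0$.\\
$a$ & Traffic $\lambda/\mu$.\\
$V$ & Number of cars at a station.\\
$R$ & Number of reserved spaces at this station.\\
$S$ & Number $V+R$ of its unavailable spaces.\\
$F$ & Number $K-S$ of its free spaces.
\end{tabular}

\subsection{Model description}
There are $N$ identical stations and about $sN$ cars. Requests reach each
station according to a Poisson process of rate $\lambda$, and each request
names a uniformly chosen destination. It is accepted if the origin has a car
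and the destination has a free space, and is lost otherwise. On acceptance
the car leaves and the space becomes reserved. The car reaches this space
after an exponential time of rate $\mu$.

\subsection{Dynamical System}
We record the state of a station as the triple $(V,R,F)$, with values in
\[
\chi=\{(k,l,f)\in\N^3:\ k+l+f=K\}.
\]
Let $\e_V,\e_R,\e_F$ be the three unit vectors. For $u,v\ge0$, let $L_{u,v}$
be the generator on $\chi$ whose jumps from $(k,l,f)$ are
\[
\begin{array}{ll}
\e_R-\e_F & \text{at rate } u\,\mathbf{1}_{f>0},\\
\e_V-\e_R & \text{at rate } l,\\
\e_F-\e_V & \text{at rate } v\,\mathbf{1}_{k>0}.
\end{array}
\]
The ODE of~\cite{FB}, which describes the distribution $y$ of a station as
$N\to\infty$, is
\begin{equation}\label{ode}
\dot y=\mu\,yL_{u,v},
\end{equation}
where
\begin{equation}\label{rates}
u=a\,\pr_y(V>0),\qquad v=a\,\pr_y(F>0).
\end{equation}
An \emph{equilibrium point with fleet size $s$} is a probability $y$ on
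$\chi$ at which the right-hand side of~\eqref{ode} vanishes and $\E_y(S)=s$.

\section{Steady-State Behavior}
\label{sec:steady}

\subsection{Probabilistic Interpretation of the ODE}
The generator $L_{u,v}$ describes a closed network. Its customers are the $K$
parking spaces, which go round the cycle $F\to R\to V\to F$. For $u,v>0$, let
$\pr_{u,v}$ be the probability on $\chi$ proportional to
\begin{equation}\label{weight}
w(k,l,f)=\frac{v^{-k}\,u^{-f}}{l!}.
\end{equation}

\begin{Prop}\label{prop:cycle}
Let $u,v>0$.

(i) The law of $(V,R,F)$ under $\pr_{v,u}$ is the law of $(F,R,V)$ under
$\pr_{u,v}$.

(ii) $\pr_{u,v}$ is the unique invariant distribution of $L_{u,v}$, and
\begin{equation}\label{flow}
u\,\pr_{u,v}(F>0)=v\,\pr_{u,v}(V>0).
\end{equation}
\end{Prop}
\begin{IEEEproof}
Part (i) is read off~\eqref{weight}. For (ii), every transition belongs to
exactly one cycle
\[
x+\e_F\to x+\e_R\to x+\e_V\to x+\e_F,
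\]
where $x=(k,l,f)\in\N^3$ has sum $K-1$. The three transitions of this cycle
carry the same flow:
\[
u\,w(x+\e_F)=(l+1)\,w(x+\e_R)=v\,w(x+\e_V).
\]
Hence $w$ is invariant, and summing over $x$ gives~\eqref{flow}. Uniqueness
follows from irreducibility.
\end{IEEEproof}

The parameters used in~\cite{FB} are
\[
\rho_R=u,\qquad \rho_V=u/v.
\]
Indeed, multiplying~\eqref{weight} by $u^K$ shows that the law of $(V,R)$ is
\[
\pi_{k,l}=\frac{1}{Z}\,\frac{\rho_V^k\rho_R^l}{l!},\qquad
Z(\rho_V,\rho_R)=\sum_{k+l\le K}\frac{\rho_V^k\rho_R^l}{l!}.
\]
This formula defines $\pi$ for all $\rho_V,\rho_R\ge0$. The fixed point
equations of~\cite{FB} are
\begin{align}
\rho_R&=a\,\pr_\pi(V>0),\label{fp1}\\
s&=\E_\pi(S).\label{fp2}
\end{align}
Since $\pi_{0,0}>0$, they force $\rho_R<a$ and $s<K$ respectively.

\begin{Prop}\label{prop:reduction}
For $0<s<K$, the map $(\rho_V,\rho_R)\mapsto\pi$ is a bijection from the
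solutions of \eqref{fp1}--\eqref{fp2} onto the equilibrium points with fleet
size $s$.
\end{Prop}
\begin{IEEEproof}
Let $y$ be such an equilibrium point, with $u,v$ given by~\eqref{rates}.
Balancing the flows into and out of $R$ gives
$\E_y(R)=u\,\pr_y(F>0)=uv/a$. If $uv=0$, then $R$ and one of $V,F$ vanish
almost surely, so that $s\in\{0,K\}$. Thus $u,v>0$ and $y=\pr_{u,v}$, and
\eqref{fp1}--\eqref{fp2} hold.

Conversely, in a solution of~\eqref{fp1} the two parameters are both zero or
both positive, and $s>0$ excludes the first case. Then~\eqref{fp1} is the
first equation of~\eqref{rates} for $y=\pr_{u,v}$, and~\eqref{flow} gives the
second. So $y$ is an equilibrium point, and it determines $(u,v)$
by~\eqref{rates}.
\end{IEEEproof}

\subsection{Existence and Uniqueness of the Equilibrium Point}
There are two steps. We show that $v$ decreases with $u$ along the solutions
of~\eqref{fp1}, and then that $\E_{u,v}(S)$ increases when $u$ goes up and
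$v$ goes down.

\begin{Theo}\label{th:curve}
There is a strictly increasing diffeomorphism $\phi:[0,a)\to[0,\infty)$ such
that~\eqref{fp1} holds if and only if $\rho_V=\phi(\rho_R)$. Moreover,
$h(u)=u/\phi(u)$ is a decreasing bijection of $(0,a)$ onto itself, and
$h\circ h=\mathrm{id}$.
\end{Theo}
\begin{IEEEproof}
For $\rho_R=u\in[0,a)$, equation~\eqref{fp1} reads
\[
Z(\rho_V,u)=\frac{Z(0,u)}{1-u/a}.
\]
As $\partial Z/\partial\rho_V\ge1$, it has exactly one root $\phi(u)\ge0$.
This root vanishes only at $u=0$, and it is smooth on $[0,a)$ by the implicit
function theorem. In the coordinates $(u,v)$, the positive solutions
of~\eqref{fp1} thus form the graph of $h$ over $(0,a)$.

By~\eqref{flow} and then Property~\ref{prop:cycle}(i),
\begin{align*}
u=a\,\pr_{u,v}(V>0)&\iff v=a\,\pr_{u,v}(F>0)\\
&\iff v=a\,\pr_{v,u}(V>0).
\end{align*}
So this graph is symmetric about the diagonal, that is, $h$ is an involution
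of $(0,a)$. Being continuous and injective, $h$ is strictly monotone. The
only increasing involution is the identity, which would give $\phi=1$ on
$(0,a)$, whereas $\phi(u)\to0$ as $u\to0$. Hence $h$ decreases from $a$
to~$0$.

It follows that $\phi(u)=u/h(u)\to\infty$ as $u\to a$, and that
$\phi'\ge1/h\ge1/a$ on $(0,a)$. By continuity $\phi'(0)\ge1/a$ as well, so
$\phi$ is a diffeomorphism onto $[0,\infty)$.
\end{IEEEproof}

For example, when $K=1$, the graph of $h$ has equation $u+v+uv=a$.

The second step uses the following standard fact twice.

\begin{Prop}\label{prop:ratio}
Let $p$ and $q$ be positive probabilities on $\{0,\dots,n\}$, $n\ge1$. If
$q_j/q_{j-1}>p_j/p_{j-1}$ for $1\le j\le n$, then $q$ has a strictly larger
mean than $p$.
\end{Prop}
\begin{IEEEproof}
The difference of the means is $\sum_{i<j}(j-i)(p_iq_j-p_jq_i)$. Each term is
positive, because $q_j/p_j$ is strictly increasing in $j$.
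\end{IEEEproof}

\begin{Theo}\label{th:main}
For every $s\in(0,K)$, equations \eqref{fp1}--\eqref{fp2} have exactly one
solution $(\rho_V,\rho_R)$. Equivalently, the ODE~\eqref{ode} has exactly one
equilibrium point with fleet size $s$.
\end{Theo}
\begin{IEEEproof}
By Theorem~\ref{th:curve} and Property~\ref{prop:reduction}, it suffices to
show that
\[
\sigma(u)=\E_{u,h(u)}(S)
\]
is an increasing bijection from $(0,a)$ onto $(0,K)$.

Put $z_n(v)=\sum_{l=0}^n v^l/l!$. Summing $\pi_{k,l}$ over $k+l=n$ gives
$\pr_{u,v}(S=n)=(u/v)^n z_n(v)/Z$. Hence, for $1\le n\le K$,
\begin{equation}\label{ratio}
\frac{\pr_{u,v}(S=n)}{\pr_{u,v}(S=n-1)}=\frac{u}{m_n(v)},
\end{equation}
where $m_n(v)=v\,z_{n-1}(v)/z_n(v)$ is the mean of the probability on
$\{0,\dots,n\}$ proportional to $v^l/l!$. The consecutive ratios of this
probability are $v/l$, so $m_n$ is increasing by Property~\ref{prop:ratio}.

Now take $v=h(u)$. Since $h$ decreases, all the ratios~\eqref{ratio} increase
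strictly with $u$. By Property~\ref{prop:ratio} again, so does $\sigma$. As
$u\to0$, we have $v\to a$, the ratios tend to $0$, and $\sigma\to0$. As
$u\to a$, we have $m_n(v)\le v\to0$, the ratios tend to $\infty$, and
$\sigma\to K$. Since $\sigma$ is continuous, the theorem follows.
\end{IEEEproof}

\emph{Remark 1.} Theorem~2 of~\cite{FB} is worded for $s>0$, the condition
$s<K$ being assumed earlier in that paper. As noted after~\eqref{fp2}, there
is no solution when $s\ge K$.

\emph{Remark 2.} It is also observed in~\cite{FB} that $\rho_V\mapsto s$ is a
diffeomorphism from $[0,\infty)$ onto $[0,K)$. This is not needed above, but
it follows from~\eqref{ratio} too. The probabilities
$p_n=\pr_{u,h(u)}(S=n)$ extend smoothly to $[0,a)$, since $\phi$ is smooth
there and $Z\ge1$. For $u>0$ let $d_n=p_n'/p_n$. Then $\sum_n p_nd_n=0$,
and~\eqref{ratio} gives $d_n-d_{n-1}\ge1/u$ and $p_1\ge up_0$. Therefore
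\[
\sigma'=\sum_{i<j}(j-i)(d_j-d_i)\,p_ip_j\ge\frac{p_0p_1}{u}\ge p_0^2.
\]
By continuity, $\sigma'\ge p_0^2>0$ on all of $[0,a)$, so
$\sigma\circ\phi^{-1}$ is a diffeomorphism.

\section{Extension to Double Reservation}
\label{sec:double}

\subsection{Model Description}
Suppose now that an accepted request books both the car and the space, and
that the trip starts after an exponential time of rate $\nu>0$. A station has
two more components. They are the number $V^r$ of booked cars and the number
$R^r$ of spaces booked for trips that have not started. The variable $V$
counts the available cars, and $R$ the spaces booked for trips in progress.
Put $T=R^r+R+V^r$ and $F=K-V-T$.

In the mean-field ODE of~\cite{FB,BFM22}, the $K$ spaces go round the cycle
\[
F\xrightarrow{\ \alpha\ }R^r\xrightarrow{\nu R^r}R
\xrightarrow{\mu R}V\xrightarrow{\ \beta\ }V^r\xrightarrow{\nu V^r}F.
\]
Each arrow shows the total rate out of a nonempty node, and
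\begin{equation}\label{rates2}
\alpha=\lambda\,\pr_y(V>0),\qquad\beta=\lambda\,\pr_y(F>0).
\end{equation}
An equilibrium point is a distribution $y$ which is invariant for these
rates. Its fleet size is $s=\E_y(V+V^r+R)$.

\subsection{Existence and Uniqueness of the Equilibrium Point}

\begin{Theo}\label{th:double}
For all $\lambda,\mu,\nu>0$ and $s\in(0,K)$, the model with double
reservation has exactly one equilibrium point with fleet size $s$.
\end{Theo}
\begin{IEEEproof}
At an equilibrium point, the mean flows along the five arrows all equal
$\alpha\beta/\lambda$. If $\alpha\beta=0$, then $T$ and one of $V,F$ vanish
almost surely, so that $s\in\{0,K\}$. We may thus assume $\alpha,\beta>0$.

The proof of Property~\ref{prop:cycle}(ii), with cycles of length five, shows
that the unique invariant distribution gives to
$(V^r,V,R,R^r,F)=(j,k,l,m,f)$ a mass proportional to
\[
\beta^{-k}\alpha^{-f}\,
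\frac{\nu^{-j}}{j!}\,\frac{\mu^{-l}}{l!}\,\frac{\nu^{-m}}{m!}.
\]
Let $\tau=1/\mu+2/\nu$ and $\theta=(1/\mu+1/\nu)/\tau\in(0,1)$. By the
multinomial formula, $(V,T,F)$ has law $\pr_{u,v}$ with $u=\tau\alpha$ and
$v=\tau\beta$. Moreover, given $T$, the sum $V^r+R$ is binomial with
parameters $T$ and $\theta$.

Take $h$ and $\sigma$ as in Section~\ref{sec:steady}, with $a=\lambda\tau$.
Then~\eqref{rates2} becomes~\eqref{rates}, which says that $u\in(0,a)$ and
$v=h(u)$. By Property~\ref{prop:cycle}(i) and $h\circ h=\mathrm{id}$,
\[
\E_{u,h(u)}(V)=\E_{h(u),u}(F)=K-\sigma(h(u)).
\]
The fleet size is therefore
\[
\E(V+\theta T)=\theta\,\sigma(u)+(1-\theta)\bigl(K-\sigma(h(u))\bigr).
\]
Both $\sigma$ and $K-\sigma\circ h$ increase continuously and strictly from
$0$ to $K$ on $(0,a)$. Hence the fleet size takes each value in $(0,K)$
exactly once.
\end{IEEEproof}

\section{Conclusion and Future Work}
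\label{sec:conclusion}
Once free spaces are counted alongside cars, the first fixed point equation
of the homogeneous car-sharing model defines a decreasing involution, and the
fleet size is monotone along its graph by the single identity~\eqref{ratio}.
This gives existence and uniqueness together for $0<s<K$, with simple or
double reservation.

The argument concerns equilibrium points only. We have not addressed the
convergence of the solutions of the ODE, for which see~\cite{FF}, nor that of
the stationary distributions of the finite systems. It would be interesting
to know whether the same symmetry helps with these questions.

\end{document}
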